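\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Rcl}{R_{\mathrm{cl}}}
\newcommand{\Rent}{R_{\mathrm{ent}}}
\newcommand{\Rns}{R_{\mathrm{ns}}}

\begin{document}
\title{A Quantum Advantage for the Multi-Terminal Rate-Distortion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer bound of Tung and Housewright admits test channels whose noises are correlated across the encoders. We show that encoders which share entanglement can use such test channels at a small cost in rate, although the sources, the messages and the decoder are all classical. In the quadratic Gaussian CEO problem, with unit noise variance and no limit on the number of encoders, the classical sum rate grows as $1/(2D)$ nats when the distortion $D$ tends to zero. We prove that with entanglement it lies between $(1-o(1))D^{-1/2}$ and $(\frac12+o(1))\sqrt{\log(1/D)/D}$. With arbitrary no-signaling encoders it equals $D^{-1/2}+O(\log(1/D))$. For two correlated Gaussian sources under squared error, we show that entanglement strictly lowers the sum rate unless an optimal description of one source already meets both distortion constraints.
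\end{abstract}

\section{The Multi-Terminal Rate-Distortion Problem}
The basic inner and outer bounds for distributed lossy compression date from the work of Berger, Tung and Housewright \cite{Berger,Tung,Housewright}. Two central cases have since been solved: the quadratic Gaussian CEO problem \cite{VB,Oohama98,Oohama05,PTR} and the problem of two Gaussian sources \cite{WTV}. For finite alphabets, Wagner and Anantharam tightened the outer bound \cite{WA}, and their bound was recently shown to meet the inner bound for regular sources at low distortions \cite{LowD}. All of these results concern classical encoders. We ask what changes when the encoders share an entangled state, prepared before the sources are observed.

The problem is as follows. Consider i.i.d.\ copies of $(W,\bY)$, where $\bY=(Y_1,\dots,Y_L)$. Encoder $i$ observes $Y_i^n$ and sends a message $M_i$ from a finite set $\mathcal{M}_i$. From the messages alone, the decoder produces $n$ estimates. These are judged by finitely many nonnegative single-letter distortion measures, each of which has a finite mean for every fixed estimate. A subscript $-i$ denotes all encoders except $i$, and logarithms are natural. We distinguish three classes of encoders by the kernel $p(\mathbf{m}|\by^n)$.
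\begin{enumerate}
\item \emph{Classical}: $M_i$ is a function of $Y_i^n$.
\item \emph{Entangled}: the encoders share a finite-dimensional quantum state, independent of the sources. Encoder $i$ obtains $M_i$ by applying to its share a measurement (POVM) that depends on $Y_i^n$.
\item \emph{No-signaling} \cite{PR}: for every $i$, the marginal $p(m_{-i}|\by^n)$ does not depend on $y_i^n$.
\end{enumerate}
A sum rate $R$ is achievable at distortions $\mathbf{D}$ if, for every $\epsilon>0$, some code has $\frac1n\sum_i\log|\mathcal{M}_i|\le R+\epsilon$ and expected distortions at most $\mathbf{D}+\epsilon$. Each class contains the previous one, so the minimum sum rates satisfy
\begin{equation}
\Rns\le\Rent\le\Rcl
\end{equation}

In the Gaussian CEO problem, $Y_i=W+N_i$, where $W\sim\mathcal{N}(0,\sigma^2)$ and the $N_i\sim\mathcal{N}(0,1)$ are independent. The decoder estimates $W$ under squared error. For each class, we write $R(D,L)$ for the minimum sum rate, and $R(D)\triangleq\inf_L R(D,L)$. The classical solution is the following.
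\begin{Theo}[\cite{Oohama98,Oohama05,PTR}]\label{oohama}
For $0<D<\sigma^2$,
\begin{equation}
\Rcl(D)=\frac12\Big(\frac1D-\frac1{\sigma^2}\Big)+\frac12\log\frac{\sigma^2}{D}
\end{equation}
For $(L+\sigma^{-2})^{-1}<D<\sigma^2$, $\Rcl(D,L)=I(\bY;\bY+\bZ)$, where the $Z_i$ are i.i.d.\ Gaussian with the variance for which the minimum mean squared error of $W$ given $\bY+\bZ$ is $D$.
\end{Theo}

In the Gaussian two-source problem, $(Y_1,Y_2)=(U,V)$ are centered and jointly Gaussian, with unit variances and correlation $\rho\in(-1,1)$. The decoder estimates both under squared error.
\begin{Theo}[\cite{WTV}]\label{wtv}
Let $D_1,D_2>0$ satisfy
\begin{equation}\label{active}
D_1<1-\rho^2+\rho^2D_2,\quad D_2<1-\rho^2+\rho^2D_1
\end{equation}
Let $c=\rho/(1-\rho^2)$, and let $\Delta_0$ be the positive root of $c^2\Delta^2+\Delta=D_1D_2$. Then $\Rcl=\frac12\log\big((1-\rho^2)/\Delta_0\big)$.
\end{Theo}

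Our starting point is the formulation of Kang and Ulukus \cite{KU}. They wrote the inner and outer bounds of \cite{Tung,Housewright} as a single function $\mathcal{F}(\cdot,\mathbf{D})$, evaluated on two sets of test channels $p(x_1,x_2|u,v)$:
\begin{align}
\mathcal{S}_{in}&=\{p: X_1\to U\to V\to X_2\}\\
\mathcal{S}_{out,1}&=\{p: X_1\to U\to V,\ U\to V\to X_2\}
\end{align}
They then removed part of $\mathcal{S}_{out,1}$ by bounding, among other quantities, the maximal correlation of $X_1$ and $X_2$ given $(U,V)$. The set $\mathcal{S}_{out,1}$ consists of the no-signaling kernels, and it contains kernels that shared randomness cannot produce \cite{AB}. We will show that, for Gaussian test channels, the conditional maximal correlation sets a price at which entangled encoders can leave $\mathcal{S}_{in}$. This price is low enough to beat both Theorem \ref{oohama} and Theorem \ref{wtv}.

Entanglement between transmitters is known to enlarge the capacity regions of multiple access channels built from nonlocal games \cite{LALS}. We are not aware of an earlier advantage in the two source coding problems above. Our entangled codes use Winter's measurement compression theorem \cite{Winter}, which Atif, Heidari and Pradhan combined with binning for distributed quantum sources \cite{AHP}. The state that we use for the CEO problem comes from distributed quantum sensing \cite{ZZS}, where the reports of the sensors are not limited in rate. The new contributions are the comparison of the local entropies of such states with the rate that they save, the no-signaling codes, and the converse in the next section.

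\section{A New Outer Bound}
Let $\mathcal{S}_{ns}$ be the set of kernels $p(\bx|\by)$ with finite output alphabets such that $p(x_{-i}|\by)$ does not depend on $y_i$, for every $i$. For $L=2$, this is $\mathcal{S}_{out,1}$. For $L>2$, the condition is stronger than the $L$ chains $X_i\to Y_i\to Y_{-i}$. We first check that the bound of Tung and Housewright applies to no-signaling encoders.
\begin{Lem}\label{th}
For every no-signaling code, there exist $Q$, independent of $(W,\bY)$, and $\bX$, generated from $\bY$ by a kernel $p_Q(\bx|\by)\in\mathcal{S}_{ns}$, such that:
\begin{enumerate}
\item For every set $A$ of encoders,
\begin{equation}
\frac1n\sum_{i\in A}\log|\mathcal{M}_i|\ge I(\bY;X_A|X_{A^c},Q)
\end{equation}
\item Some function of $(\bX,Q)$ has the distortions of the code.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
We have
\begin{align}
\sum_{i\in A}\log|\mathcal{M}_i|&\ge I(\bY^n;M_A|M_{A^c})\nonumber\\
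&=\sum_{t=1}^nI(\bY_t;M_A|M_{A^c},\bY^{t-1})
\end{align}
Let $J$ be an independent uniform time index. Take $Q=(J,\bY^{J-1})$ and $X_i=M_i$, and use the $J$-th source letter and the $J$-th estimate. The kernel $p_Q$ is obtained from that of the code by fixing the past letters and averaging over the future ones. Both operations preserve the no-signaling condition.
\end{IEEEproof}

To evaluate this bound, we use Talagrand's transportation inequality in one dimension.
\begin{Lem}[\cite{Talagrand}]\label{tal}
Let $G\sim\mathcal{N}(0,1)$, and let $G'$ be a nondecreasing function of $G$ with law $\nu$. Then
\begin{equation}
\tfrac12E(G'-G)^2\le\mathrm{KL}\big(\nu\,\|\,\mathcal{N}(0,1)\big)
\end{equation}
In particular, the right side is at least $m^2/2$ for any law $\nu$ with mean $m$.
\end{Lem}

\begin{Theo}\label{outer}
In the Gaussian CEO problem, for every $L$ and every $D>0$,
\begin{equation}
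\Rns(D,L)\ge f(D)\triangleq\frac1{\sqrt D}-\frac{\sqrt D}{\sigma^2}
\end{equation}
\end{Theo}
\begin{IEEEproof}
Fix a kernel in $\mathcal{S}_{ns}$, and let $D_0=E(W-E[W|\bX])^2$. We will prove that
\begin{equation}\label{goal}
\sum_{i=1}^LI(\bY;X_i|X_{-i})\ge f(D_0)
\end{equation}
Since $f$ is continuous, convex and decreasing, the theorem then follows by summing the constraints of Lemma \ref{th} for $A=\{i\}$ and averaging (\ref{goal}) over $Q$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\bx$ of positive probability, the posterior density of $W$ is
\begin{equation}
\pi(w|\bx)\propto\varphi(w/\sigma)\int p(\bx|\by)\prod_i\varphi(y_i-w)\,d\by
\end{equation}
It is positive, bounded and smooth. Let a prime denote the derivative in $w$, and let $\hat N_i\triangleq E[N_i|W,\bX]$. Differentiating under the integral gives
\begin{equation}\label{score}
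\frac{\pi'(W|\bX)}{\pi(W|\bX)}=-\frac{W}{\sigma^2}+\sum_i\hat N_i
\end{equation}

We define
\begin{align}
T(w,\bx)&\triangleq\Phi^{-1}\big(\Pr(W\le w|\bX=\bx)\big)\\
T_i(w,x_{-i})&\triangleq\Phi^{-1}\big(\Pr(W\le w|X_{-i}=x_{-i})\big)
\end{align}
and put $G=T(W,\bX)$ and $G_i=T_i(W,X_{-i})$. Both maps are strictly increasing in $w$, and $G$ is standard normal and independent of $\bX$. From $\pi=\varphi(T)T'$ and Jensen's inequality,
\begin{equation}\label{jac}
ET'\ge e^{E\log T'}=e^{h(G)-h(W|\bX)}\ge D_0^{-1/2}
\end{equation}

Next, we integrate $T'\pi$ by parts in $w$. The function $T\pi$ is integrable, so the boundary terms vanish along a suitable sequence of intervals. The function $T\pi'$ is integrable by (\ref{score}) and the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{parts}
ET'=\frac{E[GW]}{\sigma^2}-\sum_iE[G\hat N_i]
\end{equation}
In the first term, $E[GW]=E[G(W-E[W|\bX])]\le\sqrt{D_0}$.

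By the no-signaling condition, $N_i$ is independent of $(W,X_{-i})$. Therefore,
\begin{align}
-E[G\hat N_i]&\overset{1)}{=}E[(G_i-G)\hat N_i]\nonumber\\
&\le\tfrac12E(G_i-G)^2+\tfrac12E\hat N_i^2\nonumber\\
&\overset{2)}{\le}I(W;X_i|X_{-i})+I(N_i;W,\bX)\nonumber\\
&\overset{3)}{=}I(W,N_i;X_i|X_{-i})\nonumber\\
&\overset{4)}{\le}I(\bY;X_i|X_{-i})\label{each}
\end{align}
where
\begin{enumerate}
\item holds because $E[G_i\hat N_i]=E[G_iN_i]=0$;
\item uses Lemma \ref{tal} twice. Given $\bX=\bx$, $G_i$ is an increasing function of $G$. The map $T_i$ sends $\pi(\cdot|x_{-i})$ to $\mathcal{N}(0,1)$, so the divergence in the lemma equals $\mathrm{KL}(\pi(\cdot|\bx)\|\pi(\cdot|x_{-i}))$, whose mean is $I(W;X_i|X_{-i})$. For the second term, the last statement of the lemma is applied to the law of $N_i$ given $(W,\bX)$;
\item is the chain rule, with $I(N_i;W,X_{-i})=0$;
\item holds because $(W,N_i)\to\bY\to\bX$.
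\end{enumerate}
Combining (\ref{jac}), (\ref{parts}) and (\ref{each}) gives (\ref{goal}).
\end{IEEEproof}

\section{Single-letter Inner Bounds}
All decoders in this section use finitely many estimates. Since the distortion measures have finite means, an event of small probability then has a small effect on the expected distortions, uniformly in the block length. We begin with a binning step that is common to both of our constructions.
\begin{Lem}\label{bin}
Let $C_1,\dots,C_L$ be finite-valued seeds, independent of one another and of the sources. Suppose that, for every value of the seeds, entangled encoders map $\bY^n$ to finite-valued outputs $\tilde\bX=(\tilde X_1,\dots,\tilde X_L)$. Suppose also that some function of $\tilde\bX$ has distortions $\mathbf{D}$ on average over the seeds. Then the sum rate
\begin{equation}\label{binrate}
\frac1n\Big(H(\tilde\bX)-\sum_iI(\tilde X_i;C_i)\Big)
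\end{equation}
is achievable at $\mathbf{D}$ by entangled encoders. The same statement holds for no-signaling encoders.
\end{Lem}
\begin{IEEEproof}
Repeat the scheme independently on many blocks, and give the seeds $\mathbf{C}$ to the decoder. By the Slepian--Wolf theorem \cite{SW}, the outputs can be conveyed with vanishing error probability at any sum rate above $H(\tilde\bX|\mathbf{C})/n$. This is at most (\ref{binrate}), because independence of the seeds gives $I(\tilde\bX;\mathbf{C})\ge\sum_iI(\tilde X_i;C_i)$. By the law of large numbers and Markov's inequality, some fixed sequence of seeds has a small error probability and distortions close to $\mathbf{D}$. Independent repetition and local processing preserve both classes.
\end{IEEEproof}

We denote the von Neumann entropy by $S(\cdot)$. The measurement compression theorem reads as follows.
\begin{Theo}[\cite{Winter}]\label{winter}
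Let $\omega$ be a finite-dimensional state, $\{\Lambda_x\}$ a POVM with finitely many outcomes, $p(x)=\mathrm{tr}\,\omega\Lambda_x$, and
\begin{equation}
\chi=S(\omega)-\sum_xp(x)S\big(\sqrt\omega\Lambda_x\sqrt\omega/p(x)\big)
\end{equation}
For every $\epsilon>0$ and all large $n$, there is a finite family of POVMs with outcomes $x^n$, each with at most $e^{n(\chi+\epsilon)}$ nonzero elements, whose uniform average $\tilde\Lambda$ has the following property. For every extension of $\omega^{\otimes n}$ to a reference system, the joint states of outcome and reference under $\tilde\Lambda$ and under $\Lambda^{\otimes n}$ are within trace distance $\epsilon$.
\end{Theo}

The next lemma is a many-encoder, sum-rate form of the coding theorem of \cite{AHP}, applied to a classical source together with a pure state. We include its short proof.
\begin{Lem}\label{ent}
Let $\bar Y_i$ be a finite-valued function of $Y_i$. Let $\psi$ be a finite-dimensional pure state of $L$ systems, with reduced states $\psi_i$. Let $X_i$ be the outcome of a finite POVM $\{\Lambda^{i,y}_x\}_x$ on system $i$, chosen by $y=\bar Y_i$. At the distortions of any function of $\bX$,
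\begin{equation}\label{entrate}
\Rent\le H(\bX)-\sum_iH(X_i|\bar Y_i)+\sum_iS(\psi_i)
\end{equation}
\end{Lem}
\begin{IEEEproof}
For encoder $i$, we apply Theorem \ref{winter} to
\begin{equation}
\omega=\sum_yp(y)|y\rangle\langle y|\otimes\psi_i,\quad
\Lambda_x=\sum_y|y\rangle\langle y|\otimes\Lambda_x^{i,y}
\end{equation}
Here $S(\omega)=H(\bar Y_i)+S(\psi_i)$. The state $\sqrt\omega\Lambda_x\sqrt\omega/p(x)$ is block diagonal with block weights $p(y|x)$, so its entropy is at least $H(\bar Y_i|X_i=x)$. Thus $\chi\le I(\bar Y_i;X_i)+S(\psi_i)$. The encoders share $\psi^{\otimes n}$. The seed $C_i$ selects a POVM of the family, and $\tilde X_i$ is its outcome, so that
\begin{equation}\label{seed}
H(\tilde X_i|C_i)\le n\big(I(\bar Y_i;X_i)+S(\psi_i)+\epsilon\big)
\end{equation}

Replace $\Lambda^{\otimes n}$ by $\tilde\Lambda$ at one encoder at a time. At each step, the reference consists of a copy of $\bar\bY^n$ and the systems of the other encoders, whose measurements cannot increase the trace distance. Hence the law of $(\bar\bY^n,\tilde\bX)$ is within $L\epsilon$ of that of $n$ i.i.d.\ copies of $(\bar\bY,\bX)$. This remains true when the full sources are included, since both outputs depend on them only through $\bar\bY^n$.

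As $\epsilon\to0$, the distortions, $H(\tilde\bX)/n$ and $H(\tilde X_i)/n$ therefore tend to their single-letter values. Lemma \ref{bin} and (\ref{seed}) give (\ref{entrate}).
\end{IEEEproof}

For no-signaling encoders, the condition on the marginals must hold exactly. We ensure this by using local kernels with signed weights, a known way of representing no-signaling correlations \cite{AS}.
\begin{Lem}\label{ns}
Let $\bar Y_i$ be a function of $Y_i$ with values in a finite abelian group $\mathbb{G}$. Let $\bZ\in\mathbb{G}^L$ be independent of the sources, and let $X_i=\bar Y_i+Z_i$. At the distortions of any function of $\bX$,
\begin{equation}
\Rns\le H(\bX)-\sum_iH(Z_i|Z_{-i})
\end{equation}
\end{Lem}
\begin{IEEEproof}
By continuity, we may assume that the law of $\bZ$ is rational. For large $n$ for which it is a type, let $\bZ^n$ be uniform on the type class. Put $H_i=H(Z_i|Z_{-i})$. Fix $\epsilon\in(0,1/2)$, and choose $\delta\in(0,\epsilon)$ with $2^L((1+\delta)^L-1)<\epsilon^L$.

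Given $Z^n_{-i}$, the sequence $Z_i^n$ is uniform on at least $e^{n(H_i-\epsilon)}$ points. Form $\mathcal{B}_i\subseteq\mathbb{G}^n$ by keeping each point independently with probability $q_i=\min(1,e^{-n(H_i-2\epsilon)})$, and let $b_i=1_{\mathcal{B}_i}/q_i$. We can fix these sets so that
\begin{equation}\label{flat}
\big|E[b_i(Z_i^n+v)\,|\,Z_{-i}^n]-1\big|\le\delta
\end{equation}
for all $v\in\mathbb{G}^n$ and all values of $Z_{-i}^n$. Indeed, this is trivial if $q_i=1$. Otherwise each of these exponentially many conditions concerns a binomial variable with mean at least $e^{n\epsilon}$, and it fails with doubly exponentially small probability.

Let $C_i$ be uniform on $\mathbb{G}^n$. For $x\in\mathbb{G}^n$, let $\kappa_i(\cdot|x,c_i)$ put weight $(1-\epsilon)b_i(x-c_i)$ on $x$, and the complementary weight, which may be negative, on an erasure symbol. Define
\begin{equation}\label{box}
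p(\tilde\bx|\bar\by^n,\mathbf{c})\triangleq E\prod_i\kappa_i(\tilde x_i|\bar y_i^n+Z_i^n,c_i)
\end{equation}
Summing over $\tilde x_i$ removes the $i$-th factor. Hence (\ref{box}) has total mass one and satisfies the no-signaling condition.

To see that it is nonnegative, let $A$ be the set of erased outputs. The other outputs determine $Z^n_{A^c}$, so (\ref{box}) is either zero or a nonnegative multiple of
\begin{equation}\label{pos}
E\Big[\prod_{i\in A}\big(1-(1-\epsilon)b_i\big)\,\Big|\,Z^n_{A^c}\Big]
\end{equation}
where $b_i$ is evaluated at $\bar y_i^n+Z_i^n-c_i$. Expand the product. Applying (\ref{flat}) to one factor at a time shows that every product of distinct $b_i$, $i\in A$, has conditional mean between $(1-\delta)^L$ and $(1+\delta)^L$. Thus (\ref{pos}) is at least $\epsilon^{|A|}-2^L((1+\delta)^L-1)>0$.

Averaging over the seeds replaces $b_i$ by $|\mathcal{B}_i|/(q_i|\mathbb{G}|^n)$, which is within $\delta$ of one by (\ref{flat}). So, jointly with the sources, the outputs have the law of the sequences $\bar Y_i^n+Z_i^n$, each erased independently with probability at most $2\epsilon$. Before erasure, every letter has the prescribed single-letter law. The distortions are therefore correct in the limit $\epsilon\to0$, and $H(\tilde\bX)\le nH(\bX)+L\log2$. An unerased output confines $C_i$ to $|\mathcal{B}_i|$ values, so
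\begin{equation}
I(\tilde X_i;C_i)\ge(1-2\epsilon)\big(n(H_i-2\epsilon)-\log2\big)
\end{equation}
Lemma \ref{bin} completes the proof.
\end{IEEEproof}

We now specialize to Gaussian test channels with correlated noises. Let $g(\eta)\triangleq(1+\eta)\log(1+\eta)-\eta\log\eta$, which is the largest entropy of a nonnegative integer random variable with mean at most $\eta$.
\begin{Theo}\label{gauss}
Let the $Y_i$ be real with finite variances. Let $\bX=\bY+\bZ$, where $\bZ\sim\mathcal{N}(0,K)$ is independent of the sources and $K$ is positive definite. Put
\begin{equation}\label{eta}
\eta_i\triangleq\tfrac12\Big(\sqrt{K_{ii}(K^{-1})_{ii}}-1\Big)
\end{equation}
Consider linear estimates based on $\bX$ under squared error, or the sign of a nonzero linear function of $\bX$ under Hamming distortion. At the resulting distortions,
\begin{align}
\Rent&\le I(\bY;\bX)+\sum_ig(\eta_i)\label{gent}\\
\Rns&\le I(\bY;\bX)+\sum_i\log(1+2\eta_i)\label{gns}
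\end{align}
\end{Theo}
\begin{IEEEproof}
We will approximate $\bX$ in $L^2$ by finite-valued vectors $\bar\bX$. The distortions then converge; for the sign, this holds because $\bX$ has a density. We use that relative entropy is lower semicontinuous under weak convergence, and hence that differential entropy is upper semicontinuous under $L^2$ convergence. We also note that
\begin{equation}\label{sub}
h(\bX)-\sum_ih(Z_i)\le h(\bX)-h(\bZ)=I(\bY;\bX)
\end{equation}

To prove (\ref{gent}), let $\bar Y_i$ be a finite quantization of $Y_i$, and $\bar X_i$ a finite quantization of $\bar Y_i+Z_i$. Then $H(\bar\bX)-\sum_iH(\bar X_i|\bar Y_i)$ equals
\begin{equation}
\sum_iI(\bar Y_i;\bar X_i)-\mathrm{KL}\Big(P_{\bar\bX}\,\Big\|\,\prod_iP_{\bar X_i}\Big)
\end{equation}
and $I(\bar Y_i;\bar X_i)\le h(\bar Y_i+Z_i)-h(Z_i)$. As the quantization errors vanish in $L^2$, the upper limit of this expression is at most the left side of (\ref{sub}). It remains to realize $\bar\bX$, for fixed quantizers, by measurements.

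Let $\psi\in L^2(\mathbb{R})^{\otimes L}$ be the square root of the density of $\bZ$. Measuring the coordinates $z_i$ produces $\bZ$, and encoder $i$ obtains $\bar X_i$ by measuring which quantization cell contains $\bar y_i+z_i$. Direct calculation gives $\|z_i\psi\|^2=K_{ii}$ and $\|\partial_i\psi\|^2=(K^{-1})_{ii}/4$. Consider the harmonic oscillator
\begin{equation}
\mathsf{N}_i=\tfrac12\big(\beta_iz_i^2-\beta_i^{-1}\partial_i^2-1\big),\quad
\beta_i=\tfrac12\sqrt{\frac{(K^{-1})_{ii}}{K_{ii}}}
\end{equation}
On the $i$-th factor, it has an eigenbasis with simple eigenvalues $0,1,2,\dots$, and its mean in the state $\psi$ is $\eta_i$.

Let $P_k$ project every factor onto its first $k$ eigenfunctions. We use the finite-dimensional state $P_k\psi/\|P_k\psi\|$, with the measurements compressed to these subspaces. As $k\to\infty$, the joint law of the inputs and outcomes converges to that of $(\bar\bY,\bar\bX)$. Since $P_k$ commutes with $\mathsf{N}_i$, the mean of $\mathsf{N}_i$ in this state is at most $\eta_i/\|P_k\psi\|^2$. The entropy of a state is at most that of its diagonal in any basis, so the $i$-th reduced state has entropy at most $g(\eta_i)+o(1)$. Lemma \ref{ent} now gives (\ref{gent}).

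To prove (\ref{gns}), round $Y_i$ and $Z_i$ to the lattice $\tau\mathbb{Z}$, and let $\bar X_i=\bar Y_i+\bar Z_i$. We have
\begin{equation}
H(\bar Z_i|\bar Z_{-i})\ge H(\bar Z_i|Z_{-i})\ge h(Z_i|Z_{-i})-\log\tau
\end{equation}
Also, $H(\bar\bX)+L\log\tau$ is the differential entropy of $\bar\bX$ plus independent uniform noise on a cube of side $\tau$. Its upper limit as $\tau\to0$ is thus at most $h(\bX)$.

For fixed $\tau$, clip $\bar Y_i$ and $\bar Z_i$ at a large level. The entropies converge as the level grows, since the laws converge and the second moments stay bounded. The clipped variables and their sums embed in a large cyclic group, so Lemma \ref{ns} gives $\Rns\le h(\bX)-\sum_ih(Z_i|Z_{-i})$. Finally, $h(Z_i)-h(Z_i|Z_{-i})=\log(1+2\eta_i)$, and (\ref{sub}) gives (\ref{gns}).
\end{IEEEproof}

We note that $1+2\eta_i=(1-\lambda_i^2)^{-1/2}$, where $\lambda_i$ is the maximal correlation of $X_i$ and $X_{-i}$ given $\bY$. For $L=2$, this is the Gaussian counterpart of the singular value $\lambda_2(\tilde P_{X_1X_2|uv})$ of \cite{KU}. When all $\lambda_i$ are zero, both bounds reduce to the Berger--Tung sum rate. For small $\lambda_i$, an entangled encoder pays only $O(\lambda_i^2\log(1/\lambda_i))$.

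\section{The Sum Rate of the CEO Problem}
We choose the noises so that they nearly cancel in the average of the $X_i$. For $a>0$ and $s\ge1$, let
\begin{equation}\label{K}
K^{-1}=\frac aL\Big(I+\frac{s-1}{L}\mathbf{1}\mathbf{1}^T\Big)
\end{equation}
The corresponding state $\psi$ is one squeezed mode spread evenly over the encoders, as in \cite{ZZS}. The matrix (\ref{K}) has eigenvalue $as/L$ along $\mathbf{1}$, and $a/L$ on the orthogonal complement. The covariance of $\bY$ is $I+\sigma^2\mathbf{1}\mathbf{1}^T$. Therefore, with $\hat W=\frac1L\sum_iX_i$,
\begin{align}
E(\hat W-W)^2&=\frac1L+\frac1{as}\label{dist}\\
I(\bY;\bX)&=\frac{L-1}2\log\Big(1+\frac aL\Big)\nonumber\\
&\quad+\frac12\log\big(1+as(\sigma^2+1/L)\big)\label{info}
\end{align}
Moreover, $K_{ii}(K^{-1})_{ii}=1+(s-1)^2(L-1)/(sL^2)$, so that
\begin{equation}\label{etab}
\eta_i\le\frac{(s-1)^2}{4sL}\le\frac{s}{4L}
\end{equation}
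The distortion depends on the product of $a$ and $s$, while the rate depends roughly on their sum. This leads to our main result.
\begin{Theo}\label{main}
Consider the Gaussian CEO problem with fixed $\sigma^2$, unit noise variance and no limit on the number of encoders.
\begin{enumerate}
\item As $D\to0$,
\begin{equation}\label{mainent}
\frac{1-o(1)}{\sqrt D}\le\Rent(D)\le\Big(\frac12+o(1)\Big)\sqrt{\frac{\log(1/D)}{D}}
\end{equation}
The upper bound is attained with $\lceil D^{-1}\log(1/D)\rceil$ encoders.
\item For $0<D<\min(1,\sigma^2)$,
\begin{equation}\label{mainns}
-\frac{\sqrt D}{\sigma^2}\le\Rns(D)-\frac1{\sqrt D}\le\frac12\log\Big(1+\frac{1+\sigma^2}{D}\Big)
\end{equation}
\end{enumerate}
\end{Theo}
\begin{IEEEproof}
Both lower bounds follow from Theorem \ref{outer}. For the upper bounds, let $B=\frac12\log(1+as(1+\sigma^2))$, and use $g(\eta)\le\eta+\eta\log(1+1/\eta)$. By Theorem \ref{gauss}, (\ref{info}) and (\ref{etab}), at the distortion (\ref{dist}),
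\begin{align}
\Rent&\le\frac a2+\frac s4\Big(1+\log\Big(1+\frac{4L}s\Big)\Big)+B\label{finent}\\
\Rns&\le\frac a2+\frac s2+B\label{finns}
\end{align}
In (\ref{finns}), take $a=s=(D-1/L)^{-1/2}$ and let $L\to\infty$. This gives (\ref{mainns}).

In (\ref{finent}), put $\ell=\log(1/D)$ and take
\begin{equation}\label{par}
L=\Big\lceil\frac\ell D\Big\rceil,\quad a=\frac12\sqrt{\frac\ell D},\quad s=\frac1{a(D-1/L)}
\end{equation}
Then (\ref{dist}) equals $D$. As $D\to0$, we have $s\sim2/\sqrt{\ell D}$, $\log(4L/s)\sim\ell/2$ and $B=O(\ell)$. Each of the first two terms of (\ref{finent}) is thus $(\frac14+o(1))\sqrt{\ell/D}$.
\end{IEEEproof}

In terms of the sum rate $R$, the least distortion is asymptotically $1/(2R)$ for classical encoders and $1/R^2$ for no-signaling encoders. For entangled encoders it is at most $(1+o(1))(\log R)/(2R^2)$. As an example, let $\sigma^2=1$ and $D=10^{-4}$. Classical encoders need more than $5000$ nats per sample, whereas (\ref{finent}) with $L=10^5$ and $a=240$ gives fewer than $242$. We also see from (\ref{mainns}) that the outer bound of Lemma \ref{th}, which is far from the classical sum rate here, gives the no-signaling sum rate up to a logarithmic term.

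The same codes apply to a discrete source. Berger, Zhang and Viswanathan \cite{BZV} showed that, with classical encoders, the error frequency in the discrete CEO problem decays only exponentially in the sum rate. With entanglement, the exponent can be infinite.
\begin{Theo}
Let $W$ be uniform on $\{-1,1\}$, and let the $Y_i$ be its outputs through independent binary symmetric channels with crossover probability $p\in(0,1/2)$. With no limit on $L$, entangled encoders of sum rate $R\to\infty$ achieve Hamming distortion at most
\begin{equation}
\exp\Big(-(1-o(1))\frac{(1-2p)^2R^2}{\log R}\Big)
\end{equation}
\end{Theo}
\begin{IEEEproof}
Use (\ref{K}) and (\ref{par}), with $D$ as a free parameter, and decode by the sign of $\hat W$. The covariance of $\bY$ is at most $I+\mathbf{1}\mathbf{1}^T$, so $I(\bY;\bX)$ is at most (\ref{info}) with $\sigma^2=1$. The upper bound in (\ref{mainent}) therefore still bounds the rate, and we may take $1/D=(2-o(1))R^2/\log R$. Given $W$, the variable $\hat W-(1-2p)W$ is sub-Gaussian with variance proxy $1/L+1/(as)=D$, by Hoeffding's lemma. Hence the error probability is at most $\exp(-(1-2p)^2/(2D))$.
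\end{IEEEproof}

\section{The Sum Rate with a Fixed Number of Encoders}
A strict advantage is already present with two encoders. A small correlation $\lambda$ between the noises changes $I(\bY;\bX)$ to first order, while its price is $o(\lambda)$. A similar comparison of a linear gain with a smaller cost underlies the benefit of limited transmitter cooperation in \cite{NEL}.
\begin{Theo}\label{fixed}
\begin{enumerate}
\item In the Gaussian CEO problem, $\Rent(D,L)<\Rcl(D,L)$ for all $L\ge2$ and $(L+\sigma^{-2})^{-1}<D<\sigma^2$.
\item In the Gaussian two-source problem with $D_1,D_2>0$, $\Rent<\Rcl$ if $\rho\ne0$ and (\ref{active}) holds. In every other case, $\Rns=\Rent=\Rcl$.
\end{enumerate}
\end{Theo}
\begin{IEEEproof}
For the first part, use (\ref{K}). The average $\hat W$ is sufficient for $W$, so the least distortion of a linear estimate depends on $(a,s)$ only through $as$. Fix $as$ so that this distortion is $D$. At $s=1$, (\ref{info}) equals $\Rcl(D,L)$ by Theorem \ref{oohama}. With $as$ fixed, (\ref{info}) has a strictly negative derivative in $s$. By (\ref{etab}), $\sum_ig(\eta_i)=o(s-1)$. So (\ref{gent}) is below $\Rcl(D,L)$ for $s$ slightly above one.

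For the second part, assume $\rho\ne0$ and (\ref{active}). Let $\Sigma$ be the covariance of $(U,V)$, and define
\begin{equation}
E_t=\begin{pmatrix}D_1&t\\t&D_2\end{pmatrix},\qquad K_t^{-1}=E_t^{-1}-\Sigma^{-1}
\end{equation}
At $t_0=c\Delta_0\ne0$, we have $\det E_{t_0}=\Delta_0$. The matrix $K_{t_0}^{-1}$ is then diagonal, with entries $D_j/\Delta_0-1/(1-\rho^2)$ for $j=2,1$. These are positive, because (\ref{active}) says exactly that $c^2\Delta^2+\Delta>D_1D_2$ at both points $\Delta=(1-\rho^2)D_j$.

Hence $K_t$ is a valid noise covariance for $t$ near $t_0$. The best linear estimate has error covariance $E_t$, so it meets both distortion constraints, and
\begin{equation}
I(\bY;\bX)=\frac12\log\frac{1-\rho^2}{D_1D_2-t^2}
\end{equation}
By Theorem \ref{wtv}, this equals $\Rcl$ at $t_0$, where its derivative is nonzero. The correlation coefficient of $K_t$ is $O(|t-t_0|)$, so $g(\eta_1)+g(\eta_2)=o(|t-t_0|)$. Moving $t$ slightly toward zero in (\ref{gent}) gives $\Rent<\Rcl$.

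In the remaining cases, classical encoders attain the joint rate-distortion function of $(U,V)$, which bounds the sum rate of any encoders from below. If $\rho=0$, they compress the two sources separately. If $D_1\ge1-\rho^2+\rho^2D_2$, they describe $V$ optimally and the decoder sets $\hat U=\rho\hat V$. The last case is symmetric.
\end{IEEEproof}

Finally, we return to the finite alphabets of \cite{KU}, where one pair of qubits per sample is enough to improve on a Berger--Tung test channel.
\begin{Theo}\label{finite}
Let $X_1\to U\to V\to X_2$ have finite alphabets. Suppose that all entries of $p(x_1|u)$ and $p(x_2|v)$ are positive, and that $X_1$ and $X_2$ are dependent. Consider reconstructions $\hat U(X_1)$ and $\hat V(X_2)$, with distortions $Ed_1(U,\hat U)$ and $Ed_2(V,\hat V)$. At these distortions,
\begin{equation}
\Rent<I(U,V;X_1,X_2)
\end{equation}
\end{Theo}
\begin{IEEEproof}
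Since $p(x_1,x_2)$ is positive and is not a product, there are symbols $x_j^+$ and $x_j^-$ with
\begin{equation}
\Gamma\triangleq\log\frac{p(x_1^+,x_2^+)\,p(x_1^-,x_2^-)}{p(x_1^+,x_2^-)\,p(x_1^-,x_2^+)}\ne0
\end{equation}
Let $e_j$ equal $\pm1$ at $x_j^\pm$ and zero elsewhere. Let $\gamma$ be the smallest entry of the two test channels, and let $F=|0\rangle\langle1|+|1\rangle\langle0|$. The encoders share $\cos\alpha|00\rangle+\sin\alpha|11\rangle$ and use the POVMs
\begin{equation}
p(x_1|u)I+\gamma e_1(x_1)F,\qquad p(x_2|v)I+\gamma e_2(x_2)F
\end{equation}
The outcomes have the conditional law
\begin{equation}\label{pert}
p(x_1|u)p(x_2|v)+\gamma^2\sin(2\alpha)\,e_1(x_1)e_2(x_2)
\end{equation}
The two marginal test channels are unchanged, and hence so are the distortions, $H(X_1|U)$ and $H(X_2|V)$. The entropy $H(X_1,X_2)$ changes by $-2\gamma^2\Gamma\alpha+O(\alpha^2)$. Each reduced state has entropy $O(\alpha^2\log(1/|\alpha|))$. At $\alpha=0$, the right side of (\ref{entrate}) equals $I(U,V;X_1,X_2)$, so a small $\alpha$ with the sign of $\Gamma$ makes it strictly smaller.
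\end{IEEEproof}

Thus, entanglement lowers the minimum sum rate whenever a test channel of this form is optimal for classical encoders. For $\alpha\ne0$ small, the kernel (\ref{pert}) lies in $\mathcal{S}_{out,1}$ but not in $\mathcal{S}_{in}$.

\section{Conclusion}
The inner and outer bounds of Tung and Housewright differ in the test channels that they admit. We showed that part of this difference can be realized by entangled encoders. In the Gaussian CEO problem with an unrestricted number of encoders, entanglement changes the growth of the sum rate from $D^{-1}$ to $D^{-1/2+o(1)}$, and no-signaling encoders cannot improve this exponent. For two Gaussian sources, we determined exactly when entanglement lowers the sum rate. Our results concern sum rates rather than full rate regions. The leading term of the CEO sum rate is determined for no-signaling encoders, while for entangled encoders a factor of order $\sqrt{\log(1/D)}$ between the two bounds remains open.

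\end{document}
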